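\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem*{repforget}{Theorem \ref{thm:forget}}
\newtheorem*{repmain}{Theorem \ref{thm:main}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lrn}{\mathrm{A}}
\newcommand{\Unl}{{\bar{\mathrm{A}}}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\edp}{\varepsilon_{\mathrm{dp}}}
\newcommand{\edd}{\varepsilon_{\mathrm{dd}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ren}[2]{\mathrm{R}_q\left(#1\,\middle\Vert\,#2\right)}
\newcommand{\Mom}[2]{\mathrm{E}_q\left(#1\,\middle\Vert\,#2\right)}
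\newcommand{\Gaus}[1]{\mathcal{N}(0,#1\,\mathbb{I}_d)}
\renewcommand{\labelenumi}{\textbf{(\theenumi.)}}

\title{Backdating Deletions: A Short Proof That\\ Noisy Gradient Descent Forgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chourasia and Shah showed that noisy gradient descent on a regularized convex loss can serve an unending stream of deletion requests while staying private and accurate. Their proof uses Fokker--Planck equations and log-Sobolev inequalities. Later analyses use shifted divergences or shifted interpolation, and must choose a shift for every iteration. We prove the full theorem, with better constants, by a hybrid argument that needs none of these. We observe that the noise of one iteration pays for moving a deletion two iterations into the past. Repeating this until the record was never present gives a geometric series, whose sum is both the privacy bound and the deletion bound. The proof is self-contained, and the only tools it uses on divergences are H\"older's inequality and one Gaussian integral.
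\end{abstract}

\section{Introduction}
\label{sec:intro}

A person whose data was used to train a model may later ask to have it erased. Training a new model for each such request is expensive, so one would like to remove the record and simply continue training for a few iterations~\cite{neel}. Chourasia and Shah~\cite{cs} justified this for Noisy Gradient Descent (Noisy-GD). Their main theorem~\cite[Theorem 5.1]{cs} says that, for convex, smooth and Lipschitz losses with $L2$ regularization, a single noise level gives \textbf{(1.)} differential privacy (DP) for the records present, however long training lasts, \textbf{(2.)} a guarantee for deleted records that improves exponentially with the number of further iterations, and \textbf{(3.)} the optimal order of excess empirical risk after every request.

\emph{Does this theorem need the theory of diffusions?} The original proof embeds the iterates in continuous time, derives their Fokker--Planck equations, propagates a log-Sobolev inequality, and solves a partial differential inequality in time and R\'enyi order. It imports item (1.) from Chourasia, Ye and Shokri~\cite{cys}. Ye and Shokri~\cite{ys} and Chien et al.~\cite{langevin} also rely on log-Sobolev inequalities. A discrete alternative is the privacy amplification by iteration of Feldman et al.~\cite{fmtt}, which tracks a R\'enyi divergence minimized over a Wasserstein ball. Balle et al.~\cite{bbgg} extended it to strict contractions, Altschuler and Talwar~\cite{at} to records that are used repeatedly, and Chien et al.~\cite{chien} to unlearning. The simplest route to (1.) and (2.) that we know of in the literature is the shifted interpolation of Bok, Su and Altschuler~\cite{bsa}, which Benarroch, Atif and Capp\'e adapted to single and sequential deletions~\cite{bac1,bac2}. There one builds an auxiliary process that mixes the updates of two runs with a free weight at each iteration, bounds its distance to one of the runs by a recursion in those weights, and then optimizes the weights.

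\emph{Does it need any shifts to be chosen?} We show that it does not. We compare Noisy-GD only with itself, run with the same noise and an earlier deletion time. Deleting a record two iterations earlier moves the output a little, and the noise of the last iteration hides that movement. Having spent one iteration and removed two uses of the record, we face the same problem for a deletion that is one iteration older. Gradient steps contract, so the next round is cheaper by a fixed factor. The resulting geometric series proves (1.) and (2.) at once. Item (3.) follows from the same contraction, applied to the distance from the minimizer.

What we contribute is this two-for-one recursion, which to our knowledge is new. Its ingredients are standard. The one-step inequality (Lemma~\ref{lem:step}) is R\'enyi composition~\cite{mironov} in a coupled form, and is a special case of results in~\cite{fmtt,bbgg}; see also~\cite[Section 3]{bsa}. We prove it from scratch. Comparing runs that share their randomness is the usual stability argument~\cite{hrs}, and our utility proof is the usual induction over requests, as in~\cite{neel,cs,bac2}. The constant we reach was obtained earlier by shifted interpolation~\cite{bsa,bac2}. We do not treat the separate result for non-convex losses in~\cite[Theorem 5.2]{cs}.

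\section{Preliminaries}
\label{sec:prelim}

\subsection{R\'enyi Divergence and Privacy}

\begin{definition}[R\'enyi divergence and R\'enyi DP~\cite{mironov}]
Let $q>1$. If the law of $Y$ has a density $h$ with respect to the law of $W$, set
\[
\Mom{Y}{W}=\E[h(W)^q],\qquad \Ren{Y}{W}=\frac{1}{q-1}\log\Mom{Y}{W}.
\]
Otherwise set both to $\infty$. A mechanism $\mathcal M$ is \emph{$(q,\varepsilon)$-R\'enyi DP} if $\Ren{\mathcal M(\D)}{\mathcal M(\D')}\le\varepsilon$ whenever the databases $\D,\D'\in\X^n$ differ in at most one position.
\end{definition}

\subsection{Machine Unlearning}

We work in the model of~\cite{cs}. A replacement $\langle\ind,\mathbf y\rangle$ overwrites position $\ind$ of a database with the record $\mathbf y$. An \emph{edit request} $u$ consists of $r$ replacements at distinct positions, and $\D\circ u$ is the edited database. Given $\D_0\in\X^n$ and requests $u_1,u_2,\dots$, a learning algorithm $\Lrn$ and a deletion algorithm $\Unl$ produce
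\[
\hat\Theta_0=\Lrn(\D_0),\qquad \hat\Theta_i=\Unl(\D_{i-1},u_i,\hat\Theta_{i-1}),\qquad \D_i=\D_{i-1}\circ u_i .
\]
An \emph{$r$-requester} chooses $u_i$, possibly after seeing $\hat\Theta_0,\dots,\hat\Theta_{i-1}$. A \emph{non-adaptive} one is a sequence of requests fixed in advance. Privacy of $\Unl$ refers to its database argument, for every request and every input model.

\begin{definition}[Non-adaptive data-deletion~{\cite[Section 4]{cs}}]
\label{dfn:deletion}
The pair $(\Lrn,\Unl)$ satisfies \emph{$(q,\varepsilon)$-data-deletion under non-adaptive $r$-requesters} if, for each such requester $\mathcal Q=(u_1,u_2,\dots)$ and each $i\ge1$, some randomized map $\pi_i^{\mathcal Q}$ from databases to models has
\[
\Ren{\hat\Theta_i}{\pi_i^{\mathcal Q}(\D_0\circ\langle\ind,\mathbf y\rangle)}\le\varepsilon
\qquad\text{for all }\D_0\in\X^n\text{ and }\langle\ind,\mathbf y\rangle\in u_i .
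\]
\end{definition}

\subsection{Empirical Risk Minimization}

Models are vectors in $\R^d$ with the Euclidean norm. For a loss $\ell$ and a constant $\lambda>0$, the objective and the \emph{excess empirical risk} are
\[
\Loss_\D(\theta)=\frac1n\sum_{\mathbf x\in\D}\ell(\theta;\mathbf x)+\frac\lambda2\norm{\theta}^2,
\qquad
\err(\Theta;\D)=\E\big[\Loss_\D(\Theta)-\Loss_\D(\theta_\D^*)\big],
\]
where $\theta^*_\D$ minimizes $\Loss_\D$. If requests are adaptive, the expectation is also over the database.

\section{Backdating a Deletion is Cheap}
\label{sec:backdate}

Privacy and deletion both compare two runs of a noisy iteration,
\begin{equation}
\label{eq:runs}
\Theta_k=T_k(\Theta_{k-1})+Z_k,\qquad \Theta_k'=T_k'(\Theta_{k-1}')+Z_k\qquad(1\le k\le N).
\end{equation}
Here $Z_1,\dots,Z_N\sim\Gaus{s^2}$ are independent of each other and of the common starting point $\Theta_0=\Theta_0'$, whose law is arbitrary. The maps $T_k$ and $T'_k$ differ slightly while the record is present, and they coincide once it is deleted.

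\begin{theorem}[Noisy contractions forget]
\label{thm:forget}
Let $0<c<1$ and $0\le K\le N$. Suppose that all $T_k,T_k':\R^d\to\R^d$ are $c$-Lipschitz, that $\norm{T_k(\theta)-T_k'(\theta)}\le\Delta$ for all $k$ and $\theta$, and that $T_k=T_k'$ for $k>N-K$. Then
\begin{equation}
\label{eq:forget}
\Ren{\Theta_N}{\Theta_N'}\le\frac{q\Delta^2}{2s^2}\cdot\frac{1+c}{1-c}\cdot c^{2K}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:backdate}, and we illustrate it for $N=7$ and $K=1$. Write $\bullet$ for an iteration that uses $T_k$ and $\circ$ for one that uses $T'_k$. In each round we turn the last two $\bullet$ into $\circ$. We hide the resulting displacement in the noise of the final iteration, and then drop that iteration:
\[
{\bullet}{\bullet}{\bullet}{\bullet}{\bullet}{\bullet}{\circ}
\ \xrightarrow{\ (c+c^2)\Delta\ }\
{\bullet}{\bullet}{\bullet}{\bullet}{\circ}{\circ}
\ \xrightarrow{\ (c^2+c^3)\Delta\ }\
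{\bullet}{\bullet}{\circ}{\circ}{\circ}
\ \xrightarrow{\ (c^3+c^4)\Delta\ }\
{\circ}{\circ}{\circ}{\circ}\,.
\]
Changing a symbol that is followed by $j$ others moves the output by at most $c^j\Delta$, which gives the labels on the arrows. Hiding a displacement of size $a$ costs $qa^2/(2s^2)$ in divergence. The last word never uses the record, so nothing is left to pay.

\begin{remark}[Why two]
If each round changed only one $\bullet$, the tail of $\circ$ would keep its length and all rounds would cost the same. That is the ordinary composition bound, which grows linearly in $N-K$. Changing two makes the tail grow.
\end{remark}

\begin{remark}[The constant is sharp]
Let $d=1$ and $T'_k(\theta)=c\theta$, and let $T_k(\theta)=c\theta+\Delta$ for $k\le N-K$. Start from a centered Gaussian of variance $s^2/(1-c^2)$. Both outputs are Gaussian with this variance, and their means differ by $\Delta c^K(1-c^{N-K})/(1-c)$. Their divergence is $(1-c^{N-K})^2$ times the right side of~\eqref{eq:forget}, so no smaller bound holds for all $N$.
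\end{remark}

\section{Guarantees for Noisy Gradient Descent}
\label{sec:ngd}

One iteration of Noisy-GD on $\D$, with learning rate $\eta$ and noise parameter $\sigma^2$, is
\[
\theta\ \mapsto\ T_\D(\theta)+Z,\qquad\text{where } T_\D(\theta)=\theta-\eta\nabla\Loss_\D(\theta)
\]
and $Z\sim\Gaus{2\eta\sigma^2}$ is drawn afresh.

\begin{definition}[Learning and deleting with Noisy-GD~\cite{cs}]
The algorithm $\Lrn(\D)$ draws a point from a distribution $\rho$ and runs $K_\Lrn$ iterations on $\D$. The algorithm $\Unl(\D,u,\theta)$ starts at $\theta$ and runs $K_\Unl$ iterations on $\D\circ u$. Each returns its last iterate.
\end{definition}

The following is the main theorem of Chourasia and Shah, with sharper constants added in its last paragraph. We prove it in Appendix~\ref{app:ngd}.

\begin{theorem}[Privacy, deletion, and utility under convexity]
\label{thm:main}
Fix $\lambda,\beta,L>0$, $q>1$ and $0<\edd\le\edp$, and put $\kappa=(\lambda+\beta)/\lambda$. Assume that every $\ell(\cdot\,;\mathbf x)$ is convex, twice differentiable and $L$-Lipschitz, with a $\beta$-Lipschitz gradient. Choose
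\[
\eta=\frac1{2(\lambda+\beta)},\qquad \sigma^2=\frac{4qL^2}{\lambda\edp n^2},\qquad \rho=\Gaus{v}\ \text{ with }\ v=\frac{\sigma^2}{\lambda(1-\eta\lambda/2)}.
\]
Then the following hold for all integers $K_\Lrn,K_\Unl\ge0$.
\begin{enumerate}
\item Each of $\Lrn$ and $\Unl$ is $(q,\edp)$-R\'enyi DP.
\item If $K_\Unl\ge4\kappa\log(\edp/\edd)$, then $(\Lrn,\Unl)$ satisfies $(q,\edd)$-data-deletion under non-adaptive $r$-requesters.
\item If $K_\Lrn\ge4\kappa\log\frac{\edp n^2}{4qd}$ and $K_\Unl\ge4\kappa\log\max\big\{5\kappa,\frac{8\edp r^2}{qd}\big\}$, then $\err(\hat\Theta_i;\D_i)=O\big(\frac{qd}{\edp n^2}\big)$ for every $\D_0$, every $r$-requester (adaptive or not) and every $i\ge0$.
\end{enumerate}
Moreover, (1.) holds with $\edp/2$ in place of $\edp$. In (2.) and (3.), each $4\kappa$ may be lowered to $\kappa$ and $5\kappa$ to $5$, and the risk is at most $6\kappa qdL^2/(\lambda\edp n^2)$.
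\end{theorem}

The proof in~\cite{cs} gives the same risk bound with $10$ in place of $6$. Items (1.) and (2.) are the two hypotheses of the reduction in~\cite[Section 4.1]{cs}, which extends deletion guarantees to adaptive requesters. Table~\ref{tab:compare} compares the ways of proving them. Shifted interpolation yields more than is needed here, namely the exact worst-case privacy curve for each finite $N$~\cite{bsa}. Theorem~\ref{thm:main} asks for a R\'enyi bound that is uniform in $N$, and for this the hybrid argument loses nothing.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.26\textwidth}p{0.33\textwidth}p{0.3\textwidth}}
\toprule
\textbf{Method} & \textbf{Intermediate objects} & \textbf{Remaining calculation}\\
\midrule
Diffusion \cite{cys,ys,cs} & Continuous-time processes and log-Sobolev constants & Differential inequality in time and R\'enyi order\\[2pt]
Shifted divergence \cite{fmtt,at} & Divergence minimized over a Wasserstein ball & Choice of a feasible sequence of shifts\\[2pt]
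Shifted interpolation \cite{bsa,bac2} & Auxiliary process with one weight per iteration & Distance recursion and choice of weights\\[2pt]
Backdating (this paper) & The same run with an earlier deletion & A geometric series\\
\bottomrule
\end{tabular}
\caption{Ways to bound the divergence of the last iterate uniformly in the length of the run.}
\label{tab:compare}
\end{table}

\begin{remark}[A single round is not enough]
One could hide the whole distance between the two runs in the noise of the last iteration. This gives the bound $\frac\kappa2\edp(1-\eta\lambda)^{2K_\Unl}$, which has the form of the full-batch bound in~\cite{chien}. For large $\kappa$ it proves neither (1.) nor the case of (2.) in which $\edd$ is comparable to $\edp$.
\end{remark}

\section{Conclusions}

The privacy and deletion guarantees of Noisy-GD under convexity are the cases $K=0$ and $K=K_\Unl$ of one inequality. That inequality follows from composition when each Gaussian is used to remove two uses of the record. Our argument depends on strict contraction of the gradient step, and we do not know a comparably short proof for non-convex losses.

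\begin{thebibliography}{99}\small

\bibitem{at} J.~M. Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In \emph{NeurIPS}, 2022. arXiv:2205.13710.

\bibitem{bbgg} B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek. Privacy amplification by mixing and diffusion mechanisms. In \emph{NeurIPS}, 2019. arXiv:1905.12264.

\bibitem{bac1} H.~Benarroch, J.~Atif, and O.~Capp\'e. Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602, 2026.

\bibitem{bac2} H.~Benarroch, J.~Atif, and O.~Capp\'e. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993, 2026.

\bibitem{bsa} J.~Bok, W.~Su, and J.~M. Altschuler. Shifted interpolation for differential privacy. In \emph{ICML}, 2024. arXiv:2403.00278.

\bibitem{langevin} E.~Chien, H.~Wang, Z.~Chen, and P.~Li. Langevin unlearning: A new perspective of noisy gradient descent for machine unlearning. In \emph{NeurIPS}, 2024. arXiv:2401.10371.

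\bibitem{chien} E.~Chien, H.~Wang, Z.~Chen, and P.~Li. Certified machine unlearning via noisy stochastic gradient descent. In \emph{NeurIPS}, 2024. arXiv:2403.17105.

\bibitem{cs} R.~Chourasia and N.~Shah. Forget unlearning: Towards true data-deletion in machine learning. arXiv:2210.08911, 2022.

\bibitem{cys} R.~Chourasia, J.~Ye, and R.~Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. In \emph{NeurIPS}, 2021. arXiv:2102.05855.

\bibitem{fmtt} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018. arXiv:1808.06651.

\bibitem{hrs} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.

\bibitem{neel} S.~Neel, A.~Roth, and S.~Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. In \emph{ALT}, 2021. arXiv:2007.02923.

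\bibitem{ys} J.~Ye and R.~Shokri. Differentially private learning needs hidden state (or much faster convergence). In \emph{NeurIPS}, 2022. arXiv:2203.05363.

\end{thebibliography}

\newpage
\appendix
\part*{Appendix}

\section{Proofs for Section~\ref{sec:backdate}}
\label{app:backdate}

We first compute the cost of hiding a bounded displacement in one Gaussian.

\begin{lemma}[One noisy step]
\label{lem:step}
Let $X,Y,W$ be random vectors in $\R^d$, and let $Z\sim\Gaus{s^2}$ be independent of $(X,Y,W)$. If $T$ is a measurable map with $\norm{X-T(Y)}\le a$ almost surely, then
\[
\Ren{X+Z}{T(W)+Z}\le\Ren{Y}{W}+\frac{qa^2}{2s^2}.
\]
\end{lemma}

\begin{proof}
We may assume that the law of $Y$ has a density $h$ with respect to that of $W$. Then $h(Y)>0$ almost surely, and $\E[h(Y)^{q-1}]=\Mom{Y}{W}$. Let $\varphi$ be the density of $Z$. The densities of $X+Z$ and $T(W)+Z$ are
\[
\nu(\theta)=\E[\varphi(\theta-X)]
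\qquad\text{and}\qquad
\nu'(\theta)=\E[\varphi(\theta-T(W))]\ \ge\ \E\left[\frac{\varphi(\theta-T(Y))}{h(Y)}\right],
\]
where the inequality discards the event $h(W)=0$. H\"older's inequality, in the form $(\E U)^q(\E V)^{1-q}\le\E[U^qV^{1-q}]$ for positive integrable $U$ and $V$, gives
\[
\nu(\theta)^q\,\nu'(\theta)^{1-q}\le\E\big[h(Y)^{q-1}\,\varphi(\theta-X)^q\,\varphi(\theta-T(Y))^{1-q}\big].
\]
Completing the square shows that $\int\varphi(\theta-x)^q\varphi(\theta-y)^{1-q}\,\mathrm d\theta=e^{q(q-1)\norm{x-y}^2/(2s^2)}$. Integrating over $\theta$ therefore yields
\[
\Mom{X+Z}{T(W)+Z}\le\Mom{Y}{W}\,e^{q(q-1)a^2/(2s^2)}.
\]
Take logarithms and divide by $q-1$.
\end{proof}

\begin{repforget}[restated]
If the maps in~\eqref{eq:runs} are $c$-Lipschitz with $0<c<1$, differ by at most $\Delta$ at each iteration, and coincide in the last $K$ iterations, then $\Ren{\Theta_N}{\Theta_N'}\le\frac{q\Delta^2}{2s^2}\frac{1+c}{1-c}c^{2K}$.
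\end{repforget}

\begin{proof}
For an integer $m$, let $\Theta^{(m)}$ be the run that uses $T_k$ for $k\le m$ and $T_k'$ for $k>m$, with the starting point and noise of~\eqref{eq:runs}. Thus $\Theta^{(N-K)}=\Theta$, and $\Theta^{(m)}=\Theta'$ for $m\le0$.

For $m\ge1$, the runs $\Theta^{(m)}$ and $\Theta^{(m-1)}$ agree before iteration $m$ and separate by at most $\Delta$ at iteration $m$. Afterwards they apply the same contractions and add the same noise. For $m\le0$ they are equal. Hence
\begin{equation}
\label{eq:stable}
\norm{\Theta_k^{(m)}-\Theta_k^{(m-1)}}\le\Delta c^{k-m}\qquad\text{whenever }m\le k.
\end{equation}

Let $1\le m\le k\le N$. We apply Lemma~\ref{lem:step} with
\[
X=\Theta_k^{(m)}-Z_k,\qquad Y=\Theta_{k-1}^{(m-2)},\qquad W=\Theta_{k-1}',\qquad T=T_k',\qquad Z=Z_k .
\]
The vectors $X,Y,W$ are functions of $\Theta_0,Z_1,\dots,Z_{k-1}$, so $Z_k$ is independent of them. Also $X-T(Y)=\Theta_k^{(m)}-\Theta_k^{(m-2)}$, which has norm at most $(1+c)\Delta c^{k-m}$ by two uses of~\eqref{eq:stable}. So
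\begin{equation}
\label{eq:backdate}
\Ren{\Theta_k^{(m)}}{\Theta_k'}\le\Ren{\Theta_{k-1}^{(m-2)}}{\Theta_{k-1}'}+\frac{q\Delta^2}{2s^2}(1+c)^2c^{2(k-m)}.
\end{equation}

Start at $(m,k)=(N-K,N)$ and apply~\eqref{eq:backdate} until $m\le0$, at which point the divergence is zero. Each application raises $k-m$ by one, so
\[
\Ren{\Theta_N}{\Theta_N'}\le\frac{q\Delta^2}{2s^2}(1+c)^2\sum_{j\ge K}c^{2j}=\frac{q\Delta^2}{2s^2}\cdot\frac{1+c}{1-c}\cdot c^{2K}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:ngd}}
\label{app:ngd}

We prove the theorem with the sharper constants. Iteration counts are nonnegative and $\kappa\ge1$, so each original hypothesis on $K_\Lrn$ or $K_\Unl$ implies the corresponding one below.

\begin{repmain}[restated with the sharper constants]
For the stated loss and the stated $\eta$, $\sigma^2$ and $\rho$:
\begin{enumerate}
\item $\Lrn$ and $\Unl$ are $(q,\edp/2)$-R\'enyi DP;
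\item non-adaptive $(q,\edd)$-data-deletion holds if $K_\Unl\ge\kappa\log(\edp/\edd)$;
\item $\err(\hat\Theta_i;\D_i)\le\frac{6\kappa qdL^2}{\lambda\edp n^2}$ for all $\D_0$, all $r$-requesters and all $i\ge0$, provided that $K_\Lrn\ge\kappa\log\frac{\edp n^2}{4qd}$ and $K_\Unl\ge\kappa\log\max\big\{5,\frac{8\edp r^2}{qd}\big\}$.
\end{enumerate}
\end{repmain}

\begin{proof}
Put
\[
c=1-\eta\lambda=1-\frac1{2\kappa},\qquad \Delta=\frac{2\eta L}{n},\qquad s^2=2\eta\sigma^2,
\]
and note that $c^{2K}\le e^{-K/\kappa}$. The Jacobian $\mathbb I_d-\eta\nabla^2\Loss_\D$ of $T_\D$ is symmetric with eigenvalues in $[\frac12,c]$, so $T_\D$ is $c$-Lipschitz. Since $\norm{\nabla\ell}\le L$, replacing one record changes $T_\D(\theta)$ by at most $\Delta$. The choice of $\sigma^2$ gives $\frac{q\Delta^2}{2s^2}=\frac{q\eta L^2}{\sigma^2n^2}=\frac{(1-c)\edp}{4}$, so the conclusion of Theorem~\ref{thm:forget} reads
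\begin{equation}
\label{eq:master}
\Ren{\Theta_N}{\Theta_N'}\le\frac{1+c}{4}\,\edp\,c^{2K}\le\frac{\edp}{2}\,e^{-K/\kappa}.
\end{equation}

\medskip\noindent\textbf{(1.) Privacy.}
Let $\D$ and $\D'$ differ in at most one position. For $\Lrn$, use~\eqref{eq:master} with $K=0$, $T_k=T_\D$, $T_k'=T_{\D'}$ and $\Theta_0\sim\rho$. For $\Unl$, do the same with $\D\circ u$ and $\D'\circ u$, which also differ in at most one position, and take $\Theta_0$ to be the input model.

\medskip\noindent\textbf{(2.) Deletion.}
Fix $\mathcal Q=(u_1,u_2,\dots)$ and $i\ge1$. As in~\cite{cs}, let $\pi_i^{\mathcal Q}(\D)$ be the model produced after these first $i$ requests when the initial database is $\D$. Given $\langle\ind,\mathbf y\rangle\in u_i$, put $\D_0'=\D_0\circ\langle\ind,\mathbf y\rangle$ and $\D_j'=\D_{j-1}'\circ u_j$. Then $\D_j$ and $\D_j'$ agree outside position $\ind$ for every $j$, and $\D_i=\D_i'$ because $u_i$ overwrites that position.

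So $\hat\Theta_i$ and $\pi_i^{\mathcal Q}(\D_0')$ have the laws of $\Theta_N$ and $\Theta_N'$ in Theorem~\ref{thm:forget}, with $N=K_\Lrn+iK_\Unl$ and $K=K_\Unl$. By~\eqref{eq:master}, their divergence is at most $\frac12\edp e^{-K_\Unl/\kappa}\le\edd$.

\medskip\noindent\textbf{(3.) Accuracy.}
The minimizer $\theta_\D^*$ is a fixed point of $T_\D$. The noise is centered and has second moment $ds^2=(1-c^2)dv$. One iteration therefore multiplies the mean squared distance to $\theta^*_\D$ by at most $c^2$ and adds $(1-c^2)dv$. After $K$ iterations on $\D$ from a point $\theta$,
\begin{equation}
\label{eq:mse}
\E\norm{\Theta_K-\theta_\D^*}^2\le c^{2K}\norm{\theta-\theta_\D^*}^2+(1-c^{2K})\,dv .
\end{equation}
From $\nabla\Loss_\D(\theta_\D^*)=0$ we get $\norm{\theta_\D^*}\le L/\lambda$. The fixed-point equations give $\norm{\theta^*_{\D_i}-\theta^*_{\D_{i-1}}}\le c\norm{\theta^*_{\D_i}-\theta^*_{\D_{i-1}}}+r\Delta$, so every request moves the minimizer by at most $\frac{r\Delta}{1-c}=\frac{2rL}{\lambda n}$.

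Let $e_i=\E\norm{\hat\Theta_i-\theta^*_{\D_i}}^2$ and $w=\frac{d\sigma^2}{\lambda}=\frac{4qdL^2}{\lambda^2\edp n^2}$. Since $\eta\lambda\le\frac12$, we have $dv\le\frac43w$. We show by induction that $e_i\le3w$.

\emph{Base case.} A draw from $\rho$ has mean squared distance at most $dv+L^2/\lambda^2$ from $\theta^*_{\D_0}$. As $c^{2K_\Lrn}\le\frac{4qd}{\edp n^2}$, inequality~\eqref{eq:mse} gives
\[
e_0\le c^{2K_\Lrn}\frac{L^2}{\lambda^2}+dv\le w+\frac43w\le3w .
\]

\emph{Induction step.} For any requester, $\D_i$ and $\hat\Theta_{i-1}$ are determined before the noise for request $i$ is drawn, so~\eqref{eq:mse} applies conditionally on them. Using $\norm{x+y}^2\le2\norm x^2+2\norm y^2$ and $c^{2K_\Unl}\le\min\big\{\frac15,\frac{qd}{8\edp r^2}\big\}$, we get
\[
e_i\le c^{2K_\Unl}\Big(2e_{i-1}+\frac{8r^2L^2}{\lambda^2n^2}\Big)+dv\le\frac65w+\frac14w+\frac43w\le3w .
\]

Finally, $\nabla\Loss_{\D_i}$ is $(\lambda+\beta)$-Lipschitz and vanishes at $\theta^*_{\D_i}$. Hence
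\[
\err(\hat\Theta_i;\D_i)\le\frac{\lambda+\beta}{2}\,e_i\le\frac{3\kappa\lambda w}{2}=\frac{6\kappa qdL^2}{\lambda\edp n^2}.\qedhere
\]
\end{proof}

\end{document}
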